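\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\adom}{\mathrm{adom}}
\newcommand{\sdq}{\textup{sdq-dist}}
\newcommand{\qt}{q_{\triangle}}
\newcommand{\qp}{q_{\mathrm{paths}}}
\newcommand{\cd}{\mathrel{:\!-}}

\title[The Existence of Query Repairs]{The Existence of Query Repairs under the Distinguishing-Query Distance Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A repair of a conjunctive query (CQ) is a CQ that fits given labeled examples and is as close to the original as possible. One of the distances considered for this purpose regards two CQs as close if only large CQs tell them apart. We show that it is undecidable whether a repair exists under this distance, even for a fixed Boolean CQ with nine atoms and a single negative example. For Boolean CQs we also locate the boundary. The problem is coNExpTime-complete if each relation symbol may occur once in the input query, ExpSpace-complete if it may occur twice, and r.e.-complete if it may occur three times. The same construction shows that it is undecidable whether a finite promise constraint satisfaction problem is solvable in first-order logic, or in $\mathrm{AC}^0$.
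\end{abstract}

\maketitle

\section{Introduction}

A user who finds that a query misbehaves on some test databases would like to correct it while changing as little as possible. Ten Cate, Kolaitis, and Lutz~\cite{CKL} formalize this task. Given a conjunctive query (CQ) $q$ and a collection $E$ of positive and negative examples, a \emph{repair} is a CQ that fits $E$ and is, among such CQs, closest to~$q$.

They compare several meanings of ``closest'', including a dual pair of ultrametrics. In the first, two CQs are close if every \emph{instance} that distinguishes them is large. In the second, called $\sdq$, they are close if every \emph{CQ} that distinguishes them is large: $\sdq(q,q')=1/n$, where $n$ is the least number of atoms in a CQ that contains exactly one of $q$ and~$q'$. Thus a repair under $\sdq$ is a correction that preserves the short logical consequences of $q$ up to the greatest possible length.

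For the first ultrametric, it is shown in~\cite{CKL} that a repair exists as soon as some CQ fits. The second is discussed only in a remark, which notes that it shares with the first a tendency to produce ties. We ask whether the duality extends to existence: \emph{when is there a closest fitting query under $\sdq$?} It is easy to see that there need not be one.

\begin{exa}\label{ex:odd}
Let $q()\cd R(x,y),R(y,x)$, and let $E$ consist of the negative example $\{R(a,b),R(b,a)\}$. A CQ fits $E$ exactly if its underlying graph has an odd cycle. Adding to $q$ a disjoint cycle of length $2k+1$ gives a fitting CQ at distance $1/(2k+1)$ from~$q$. No fitting CQ is at distance $0$, so there is no repair.
\end{exa}

The next example suggests that the obstruction is topological.

\begin{exa}\label{ex:hexagon}
Consider the CQ
\[
\begin{array}{rl}
\qt()\cd & R(x_1,x_1),\,U_2(x_1),\,U_3(x_1),\\
         & R(x_2,x_2),\,U_1(x_2),\,U_3(x_2),\\
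         & R(x_3,x_3),\,U_1(x_3),\,U_2(x_3).
\end{array}
\]
As the only negative example, take a hexagon with vertices $0,\dots,5$. The relation $R$ holds between equal or adjacent vertices, and $U_1=\{0,1,2\}$, $U_2=\{2,3,4\}$, $U_3=\{4,5,0\}$. Lemma~\ref{lem:topology} will show that there is no repair. If we fill the hexagon by adding a seventh vertex adjacent to all others, then a repair exists.
\end{exa}

We will replace the hexagon by an arbitrary loop in a two-dimensional complex. A repair then exists precisely if the loop can be contracted, which is an undecidable property.

\subsection*{Overview of contributions}
All queries in this paper are Boolean, and all repairs are taken with respect to $\sdq$. The \emph{multiplicity} of a CQ is the largest number of its atoms that share a relation symbol. Multiplicity at most one means self-join-free. Our main result is the following.

\begin{thm}\label{thm:main}
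Consider the problem of deciding, given a Boolean CQ $q$ of multiplicity at most $k$ and labeled examples $E$, whether $(q,E)$ has a repair under $\sdq$.
\begin{enumerate}
\item For $k=1$, a repair exists whenever some CQ fits $E$, and the problem is coNExpTime-complete.
\item For $k=2$, the problem is ExpSpace-complete.
\item For $k\geq 3$, and also without a bound on the multiplicity, the problem is r.e.-complete. This holds even if $q=\qt$ and $E$ consists of one negative example.
\end{enumerate}
The same completeness results hold for the existence of specializations.
\end{thm}

The bound $k$ applies to the input query only; repairs may be arbitrary Boolean CQs. Item~1 follows quickly from known results, and the work lies in items~2 and~3. We also obtain the following.
\begin{enumerate}
\item[(a)] It is decidable whether a \emph{given} CQ is a repair (Proposition~\ref{prop:verification}). However, the size of a smallest repair has no computable bound, even when a CQ with three atoms fits (Corollary~\ref{cor:size}).
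\item[(b)] Existence remains undecidable over a single binary relation, for a fixed query that is a disjoint union of three oriented paths (Theorem~\ref{thm:paths}).
\item[(c)] There is a three-element structure $A$ for which it is undecidable, given a finite $B$, whether the promise constraint satisfaction problem $\mathrm{PCSP}(A,B)$ is solvable in first-order logic. The same holds for $\mathrm{AC}^0$ (Theorem~\ref{thm:pcsp}).
\end{enumerate}

\subsection*{Outline}
Section~\ref{sec:prelim} fixes notation and states the results that we import. Section~\ref{sec:local} characterizes the existence of repairs and proves item~1 of Theorem~\ref{thm:main}. Item~3 is proved in Section~\ref{sec:undec} and item~2 in Section~\ref{sec:two}. Section~\ref{sec:discussion} lists what remains open.

\subsection*{Related work}
The closest work is~\cite{CKL}. The existence problems whose complexity is determined there, for containment-based generalizations and Boolean specializations and for edit distance, all lie in coNExpTime. Deciding whether any CQ fits is coNExpTime-complete~\cite{Wil,CD}, and the existence problems for most-specific and most-general fitting CQs are decidable as well~\cite{CDFL}. Up to scaling and the choice of size measure, $\sdq$ is the \emph{left distance} on the homomorphism order, which Ne\v{s}et\v{r}il and Ossona de Mendez use to study dualities~\cite{NO}.

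When the only example is the canonical instance of $q$, labeled negatively, our question amounts to whether that instance has \emph{finite duality}. This property characterizes the first-order definable constraint satisfaction problems, and Larose, Loten, and Tardif proved that deciding it is NP-complete~\cite{LLT}. Result~(c) shows that no such algorithm exists for promise problems. Larrauri~\cite{Lar} used tilings to prove undecidability for other properties of promise problems: solvability by the relaxations BLP, AIP, and BLP+AIP, and the existence of cyclic or weak near-unanimity polymorphisms. First-order solvability is not among the properties in those theorems.

Several of our tools are borrowed. The use of a loop with three marked sides comes from distributed computing, where Gafni and Koutsoupias~\cite{GK} and Herlihy and Rajsbaum~\cite{HR} reduced contractibility to the wait-free solvability of three-process tasks. Homotopy has also been used to study the hardness of promise problems~\cite{KOWZ,BB}. Lemma~\ref{lem:test} is a bounded-depth version of the correspondence between arc consistency and tree duality~\cite{FV}. Section~\ref{sec:paths} uses oriented paths as in~\cite{BDJN} and a right adjoint in the style of~\cite{FT}. The lower bound in Section~\ref{sec:two} combines reconfiguration of solutions, as in~\cite{GKMP,Wro}, with the familiar device of multiplying cycles of prime length (see, e.g.,~\cite{CKL}). Links between finite duality and the connectivity of solution spaces appear in~\cite{LLT,BBDL}.

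\section{Preliminaries}\label{sec:prelim}

\subsection*{Instances, Queries, and Examples}
An \emph{instance} $X$ is a finite set of facts over relation symbols of positive arity. We write $|X|$ for its number of facts and $\adom(X)$ for the set of values in it. We write $X\to Y$ if there is a homomorphism from $X$ to $Y$, and we use $\uplus$ and $\times$ for disjoint union and direct product. The \emph{incidence multigraph} of $X$ joins each fact to each of its values, once per occurrence. We call $X$ \emph{connected}, or a \emph{forest}, if this multigraph is. The \emph{distance} between two values is the least number of facts on a path between them.

We identify a Boolean CQ, which has no constants and may have an empty body, with its canonical instance. Thus $q$ holds in $I$ iff $q\to I$, and $q\subseteq q'$ iff $q'\to q$. An \emph{annotated CQ} is a pair $(q,E)$, where $E=(E^+,E^-)$ is a pair of finite sets of instances. As in~\cite{CKL}, all CQs and instances considered for $(q,E)$ are over the schema $\mathcal S$ of symbols that occur in $(q,E)$.

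Let $\Pi$ be the product of the instances in $E^+$. If $E^+$ is empty, $\Pi$ consists of all $\mathcal S$-facts over a single value. A CQ $X$ \emph{fits} $E^+$ if $X\to\Pi$, that is, if it holds in all positive examples. It \emph{fits} $E$ if moreover $X\not\to N$ for all $N\in E^-$. Hence some CQ fits $E$ iff $\Pi$ does.

\subsection*{Repairs}
Let $\delta(q,X)$ be the least size of a CQ that maps to exactly one of $q$ and $X$, and let $\delta(q,X)=\infty$ if they are equivalent. Then $\sdq(q,X)=1/\delta(q,X)$. If $q\not\to X$, then $\delta(q,X)\leq|q|$, and symmetrically.

A \emph{repair} for $(q,E)$ is a CQ $X$ that maximizes $\delta(q,X)$ among the CQs that fit~$E$. A \emph{specialization} maximizes it among the fitting CQs with $q\to X$, and a \emph{generalization} among those with $X\to q$. Generalizations exist whenever there is a candidate, since every candidate is equivalent to $q$ or satisfies $\delta(q,X)\leq |q|$. We therefore study the following problem and its analogue for specializations.

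\medskip
\noindent\fbox{\parbox{.97\textwidth}{\textsc{Repair-Existence}

\smallskip
\textbf{Input}: an annotated Boolean CQ $(q,E)$

\textbf{Question}: does $(q,E)$ have a repair under $\sdq$?}}

\subsection*{Imported Results}
Besides the coNExpTime-completeness of deciding whether some Boolean CQ fits~\cite{Wil,CD}, we use three facts.

\begin{fact}[Sparse incomparability \cite{FV,Kun}]\label{fact:sparse}
If $Y\not\to N$, then for every $m$ there is an instance $X$ such that $X\to Y$, $X\not\to N$, and every subinstance of $X$ with at most $m$ facts is a forest.
\end{fact}

A sentence of the logic MMSNP says that the values of an instance can be colored with finitely many colors so that none of finitely many colored CQs holds.

\begin{fact}[\cite{FV,BL}]\label{fact:mmsnp}
Implication between MMSNP sentences over finite instances is decidable.
\end{fact}

\begin{fact}[Novikov--Boone; see {\cite[Chapter 12]{Rot}}]\label{fact:group}
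There is a finitely presented group whose word problem is r.e.-complete.
\end{fact}

\section{Repairs and Local Homomorphisms}\label{sec:local}

Write $X\to_m q$ if every subinstance of $X$ with at most $m$ facts maps to $q$. Equivalently, every CQ with at most $m$ atoms that maps to $X$ also maps to~$q$. The instances $X$ with this property are closed under disjoint union. Moreover, $\delta(q,X)>m$ implies $X\to_m q$, and the converse holds if $q\to X$.

\begin{defi}
An instance $N$ is \emph{local for $(q,\Pi)$ with bound $m\geq1$} if every $X$ with $X\to\Pi$ and $X\to_m q$ satisfies $X\to N$. It is \emph{local} if this holds for some~$m$. If there are no positive examples, the condition $X\to\Pi$ is vacuous and we say \emph{local for $q$}.
\end{defi}

Thus a negative example is local if a query that fits $E^+$ can exclude it only by imposing some condition of bounded size that $q$ does not impose.

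\begin{lem}\label{lem:criterion}
Suppose that some CQ fits $E$. Then $(q,E)$ has a repair if and only if one of the following holds:
\begin{enumerate}
\item[(a)] $q$ fits $E$;
\item[(b)] $q$ does not fit $E^+$;
\item[(c)] some $N\in E^-$ is local for $(q,\Pi)$.
\end{enumerate}
It has a specialization if and only if it has a repair and $q$ fits $E^+$.
\end{lem}

\begin{proof}
In case (a), $q$ is a repair. In case (b), every fitting $X$ satisfies $q\not\to X$, so $\delta(q,X)\leq|q|$. In case (c) with bound $m$, no fitting $X$ satisfies $X\to_m q$, so $\delta(q,X)\leq m$. In both cases the maximum is attained.

Suppose that all three conditions fail. For every $m$ and $N\in E^-$, choose $X_{m,N}$ with $X_{m,N}\to\Pi$, $X_{m,N}\to_m q$, and $X_{m,N}\not\to N$. Then
\[X_m=q\uplus\biguplus_{N\in E^-}X_{m,N}\]
fits $E$, and $\delta(q,X_m)>m$. No fitting CQ is equivalent to $q$, so there is no repair. Since $q\to X_m$, there is no specialization either.

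Finally, if $q$ does not fit $E^+$, no fitting $X$ satisfies $q\to X$. If it does, then $q\uplus X$ is such a CQ for every fitting $X$, and in cases (a) and (c) the maximum over these CQs is attained as before.
\end{proof}

We say that $q$ has \emph{finite duality} if there is an $m$ such that $X\to_m q$ implies $X\to q$. This is the notion of~\cite{LLT}, with $q$ as the target of the homomorphisms.

\begin{prop}\label{prop:duality}
A CQ $q$ has finite duality if and only if $(q,E)$ has a repair for every $E$ that some CQ fits. Every self-join-free CQ has finite duality.
\end{prop}

\begin{proof}
Let $q$ have finite duality. If (a) and (b) fail in Lemma~\ref{lem:criterion}, then $q\to N$ for some $N\in E^-$, and this $N$ is local. For the converse, take $E=(\emptyset,\{q\})$. If some CQ fits $E$, then Lemma~\ref{lem:criterion} shows that $q$ is local for $q$, which is finite duality. Otherwise every instance over the symbols of $q$ maps to $q$, and we can take $m=1$.

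Now let $q$ be self-join-free and $X\to_2 q$. Each fact of $X$ has exactly one homomorphism to $q$, and any two of these agree on their common values. Their union is a homomorphism $X\to q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
By Proposition~\ref{prop:duality}, we only have to decide whether some CQ fits. For specializations we also test, in NP, whether $q$ fits $E^+$. Both lower bounds hold with $q$ the empty CQ.
\end{proof}

By Proposition~\ref{prop:duality} and~\cite{LLT}, one can decide whether $q$ has a repair for \emph{all} $E$ that admit a fitting CQ. One can also recognize an individual repair.

\begin{prop}\label{prop:verification}
It is decidable whether a given CQ $q'$ is a repair for $(q,E)$. Consequently, \textsc{Repair-Existence} is recursively enumerable.
\end{prop}

\begin{proof}
We check that $q'$ fits $E$ and compute $m=\delta(q,q')$. If $m=\infty$, we accept. Otherwise, let $q_m$ be the disjoint union of all CQs, up to isomorphism, that have at most $m$ atoms and map to $q$. Then $\delta(q,X)>m$ iff $q_m\to X$ and $X\to_m q$.

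A fitting $X$ of this kind exists iff $q_m\to\Pi$ and no $N\in E^-$ is local with bound~$m$. Necessity is immediate, and for sufficiency we take $q_m\uplus\biguplus_N X_{m,N}$, with $X_{m,N}$ as in Lemma~\ref{lem:criterion}. Locality with a given bound is decidable by Fact~\ref{fact:mmsnp}. Indeed, $X\to\Pi$ and $X\to N$ are colorability conditions, and $X\to_m q$ forbids finitely many CQs.
\end{proof}

The difficulty therefore lies in the unknown bound $m$. For use in Section~\ref{sec:two}, we show that locality can be tested on one explicit sequence of instances.

Let $V=\adom(q)$ and $n\geq1$. The instance $C_n$ is built on the functions $\tau\colon V\to\{0,\dots,n\}$ that attain the value~$n$. It contains $R(\tau_1,\dots,\tau_r)$ iff for every $i\leq r$ and every $a\in V$ with $\tau_i(a)\geq1$ there is an atom $R(a_1,\dots,a_r)$ of $q$ such that
\begin{equation}\label{eq:Cn}
a_i=a\quad\text{and}\quad \tau_j(a_j)\geq\tau_i(a)-1\ \text{ for all } j\leq r.
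\end{equation}
One can think of $\tau(a)$ as the number of rounds of arc consistency that $a$ survives.

\begin{lem}\label{lem:test}
$N$ is local for $(q,\Pi)$ if and only if $C_n\times\Pi\to N$ for some $n\geq 1$.
\end{lem}

\begin{proof}
\emph{From right to left.} It suffices to find, for given $n$, an $m$ such that $X\to_m q$ implies $X\to C_n$. For $x\in\adom(X)$, let $D_0(x)=V$. Let $D_{k+1}(x)$ consist of those $a\in D_k(x)$ with the following property: whenever $R(x_1,\dots,x_r)\in X$ and $x_i=x$, there is an atom $R(a_1,\dots,a_r)$ of $q$ with $a_i=a$ and $a_j\in D_k(x_j)$ for all~$j$.

Let $\rho$ be the largest arity in $\mathcal S$, and put $m_0=0$ and $m_{k+1}=1+\rho|V|m_k$. We claim that if $a\in V\setminus D_k(x)$, then $X$ has a subinstance with at most $m_k$ facts that contains $x$ and has no homomorphism to $q$ sending $x$ to~$a$. For $k=0$ this is vacuous. In the inductive step we may assume $a\in D_k(x)\setminus D_{k+1}(x)$. Take a fact $R(x_1,\dots,x_r)$ that excludes $a$, together with the subinstances already obtained for all pairs $(x_j,b)$ with $b\in V\setminus D_k(x_j)$. Any homomorphism from this union to $q$ sends each $x_j$ into $D_k(x_j)$, and so it cannot send $x$ to $a$.

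Let $m=1+|V|m_n$ and $X\to_m q$. By the claim, no set $D_n(x)$ is empty. Hence $\tau_x(a)=\max\{k\leq n: a\in D_k(x)\}$ attains the value $n$. By the definition of the sets $D_k$, the map $x\mapsto\tau_x$ is a homomorphism to $C_n$.

\emph{From left to right.} Let $N$ be local with bound $m$. We first show that a forest $Y$ with at most $m$ facts maps to $q$ if it has a homomorphism $y\mapsto\tau_y$ to $C_m$. In each component choose a root $y$, and send it to some $a$ with $\tau_y(a)=m$. Then move outwards, maintaining that a value $y$ at distance $d$ from the root is sent to some $a$ with $\tau_y(a)\geq m-d$. Each new fact is entered through a value with $d<m$, and its other positions hold distinct values not yet treated. So~\eqref{eq:Cn} provides the required extension.

Suppose now that $C_m\times\Pi\not\to N$. Fact~\ref{fact:sparse} gives an $X$ with $X\to C_m\times\Pi$ and $X\not\to N$ whose subinstances with at most $m$ facts are forests. Then $X\to\Pi$ and $X\to_m q$, which contradicts locality.
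\end{proof}

\section{Undecidability}\label{sec:undec}

\subsection{Queries of Multiplicity Three}

We work over the schema $\{R,U_1,U_2,U_3\}$ and call $U_1,U_2,U_3$ \emph{marks}. The query $\qt$ from Example~\ref{ex:hexagon} has multiplicity three. An instance maps to $\qt$ iff none of its connected components contains all three marks.

Recall that a simplicial complex is \emph{flag} if every set of pairwise adjacent vertices is a simplex. A subcomplex is \emph{full} if it contains every simplex all of whose vertices it contains.

\begin{defi}
A \emph{framed loop} consists of a finite flag complex $K$ of dimension at most two and a simple cycle $\gamma$ in $K$, divided at three distinct vertices into paths $\gamma_1,\gamma_2,\gamma_3$ that are full subcomplexes. Its instance $N_K$ contains $R(u,v)$ for all vertices $u,v$ that are equal or adjacent, and $U_i(v)$ for all vertices $v$ of $\gamma_i$.
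\end{defi}

We call $\gamma$ \emph{contractible} if it is null-homotopic in $K$.

\begin{lem}\label{lem:loops}
It is r.e.-hard to decide whether the cycle of a framed loop is contractible.
\end{lem}

\begin{proof}
Fix a finite connected two-dimensional simplicial complex $K_0$ whose fundamental group is the group of Fact~\ref{fact:group}. From a word $w$, compute a closed walk $v_0,\dots,v_\ell=v_0$ along edges of $K_0$ that represents $w$, with $\ell\geq3$. Add new vertices $u_0,\dots,u_{\ell-1}$ and the triangles $\{u_i,u_{i+1},v_{i+1}\}$ and $\{u_i,v_i,v_{i+1}\}$, with indices modulo~$\ell$. This attaches a cylinder along the walk. The result deformation retracts onto $K_0$, and the simple cycle $u_0,\dots,u_{\ell-1}$ is contractible iff $w=1$.

Divide this cycle into three paths and take the barycentric subdivision. The subdivision is flag, and the subdivided paths are full in it.
\end{proof}

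The following square grids will connect contractibility to locality. Let
\[D=\{t\in[0,1]^3:\max(t_1,t_2,t_3)=1\},\qquad \partial_i=\{t\in D:t_i=0\}.\]
The map $t\mapsto t/(t_1+t_2+t_3)$ is a homeomorphism from $D$ onto a triangle, and it takes $\partial_1,\partial_2,\partial_3$ onto the three sides. For $n\geq1$, let $G_n$ be the instance on the triples $t\in\{0,\dots,n\}^3$ with maximum $n$ that has the facts
\[R(t,t')\ \text{ if }\ \|t-t'\|_\infty\leq1,\qquad U_i(t)\ \text{ if }\ t_i=0.\]

\begin{lem}\label{lem:grid}
Let $n\geq 1$.
\begin{enumerate}
\item $G_n\to_n\qt$.
\item If no value of $X$ is at distance less than $n$ from all three marks, then $X\to G_n$.
\end{enumerate}
\end{lem}

\begin{proof}
1. Take a non-empty connected subinstance of $G_n$ with at most $n$ facts, a value $t$ in it, and an $i$ with $t_i=n$. Reaching a $U_i$-fact from $t$ requires at least $n$ facts of $R$. So the subinstance has no $U_i$-fact.

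2. Let $d_i(x)$ be the distance from $x$ to the nearest value marked $U_i$, truncated at $n$, and equal to $n$ if no such value is reachable. By assumption, $(d_1(x),d_2(x),d_3(x))$ has maximum $n$. Each $d_i$ changes by at most one along an $R$-fact and vanishes on $U_i$. So these triples define a homomorphism.
\end{proof}

\begin{lem}\label{lem:topology}
For a framed loop, the following are equivalent:
\begin{enumerate}
\item $\gamma$ is contractible;
\item $G_n\to N_K$ for some $n$;
\item $N_K$ is local for $\qt$;
\item $(\qt,E)$ has a repair, where $E=(\emptyset,\{N_K\})$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{From 1 to 2.} Choose a homeomorphism from the boundary of $D$ onto $\gamma$ that takes each $\partial_i$ onto $\gamma_i$. Since $\gamma$ is contractible, it extends to a continuous map $f$ from $D$ to $K$. For a vertex $v$, let $\lambda_v(t)$ be the barycentric coordinate of $f(t)$ at~$v$. By uniform continuity there is an $n$ such that
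\[\|t-t'\|_\infty\leq1/n\quad\text{implies}\quad|\lambda_v(t)-\lambda_v(t')|<1/3\ \text{ for all } v.\]
For each value $t$ of $G_n$, choose a vertex $h(t)$ with $\lambda_{h(t)}(t/n)\geq1/3$. This is possible because simplices have at most three vertices.

If $R(t,t')$ holds, then the coordinates of $f(t/n)$ at $h(t)$ and at $h(t')$ are both positive. Hence these vertices are equal or adjacent. If $t_i=0$, then $f(t/n)$ lies on $\gamma_i$, so $h(t)$ is a vertex of $\gamma_i$. Thus $h$ is a homomorphism.

\emph{From 2 to 1.} Let $h\colon G_n\to N_K$. The set $D$ consists of three unit squares. Divide each into $n^2$ small squares and cut these along a diagonal. This triangulates $D$, with the values of $G_n$, scaled by $1/n$, as vertices. The vertices of each triangle are pairwise related by $R$. As $K$ is flag, $h$ is a simplicial map, and it extends to a continuous map from $D$ to $K$.

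Since $\gamma_i$ is full, this map sends $\partial_i$ into $\gamma_i$. In particular, for $i\neq j$ it sends the corner $\partial_i\cap\partial_j$ to the vertex $\gamma_i\cap\gamma_j$. As $\gamma_i$ is an arc, the restriction to $\partial_i$ is homotopic to $\gamma_i$ with endpoints fixed. So $\gamma$ is homotopic to the image of the boundary of $D$, which is null-homotopic because $D$ is a disc.

\emph{From 2 to 3.} Let $X\to_{3n}\qt$. If a value were at distance less than $n$ from all three marks, then a connected subinstance with at most $3(n-1)+3$ facts would contain all three marks. This is impossible, so $X\to G_n\to N_K$ by Lemma~\ref{lem:grid}(2).

\emph{From 3 to 2.} If $N_K$ is local with bound $m$, then $G_m\to N_K$ by Lemma~\ref{lem:grid}(1).

\emph{Equivalence of 3 and 4.} No vertex lies on all three paths, so the CQ with atoms $U_1(x),U_2(x),U_3(x)$ fits $E$. The query $\qt$ does not fit $E$, since we can send $x_i$ to the common vertex of the two paths other than $\gamma_i$. Now apply Lemma~\ref{lem:criterion}.
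\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(3)]
The upper bound is Proposition~\ref{prop:verification}, and the lower bound follows from Lemmas~\ref{lem:loops} and~\ref{lem:topology}. Both carry over to specializations by the last part of Lemma~\ref{lem:criterion}.
\end{proof}

Under edit distance, the core of a repair has at most $2|q|+s$ atoms, where $s$ is the size of a smallest fitting CQ~\cite{CKL}. For the inputs above this is at most $21$. The situation for $\sdq$ is very different.

\begin{cor}\label{cor:size}
There is no computable function $b$ such that, whenever $(\qt,(\emptyset,\{N\}))$ has a repair, it has one with at most $b(|N|)$ atoms. This holds even for inputs that some CQ with three atoms fits.
\end{cor}

\begin{proof}
Suppose that $b$ exists. Given a framed loop, let $m=\max(9,b(|N_K|))$. If there is a repair, then there is one with at most $m$ atoms, and it is not equivalent to $\qt$. Hence every fitting $X$ satisfies $\delta(\qt,X)\leq m$. By Lemma~\ref{lem:grid}(1), $\delta(\qt,\qt\uplus G_m)>m$. So $\qt\uplus G_m$ does not fit, and therefore $G_m\to N_K$. With Lemma~\ref{lem:topology}, it follows that $\gamma$ is contractible iff $G_m\to N_K$. This contradicts Lemma~\ref{lem:loops}.
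\end{proof}

\subsection{Acyclic Queries over One Binary Relation}\label{sec:paths}

Neither the unary relations nor the repeated variables of $\qt$ are essential. In this subsection, instances over a single binary relation are viewed as digraphs.

\begin{thm}\label{thm:paths}
There is a Boolean CQ $\qp$ over one binary relation, consisting of three disjoint oriented paths, for which \textsc{Repair-Existence} is r.e.-complete even when $E$ consists of one negative example over the same relation.
\end{thm}

\begin{proof}
We describe oriented paths by words over $\mathsf f$ (forward edge) and $\mathsf b$ (backward edge). For $i=1,2,3$, let
\[Q_i=\mathsf f\,w_1w_2w_3\,\mathsf f,\qquad\text{where } w_i=\mathsf f \text{ and } w_j=\mathsf{fbf}\text{ for } j\neq i.\]
Let $s_i$ be the first vertex of $Q_i$. Let $W_i$ be the path obtained from the two paths $Q_j$ with $j\neq i$ by identifying their first vertices. Put $\qp=W_1\uplus W_2\uplus W_3$.

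We have $Q_i\not\to W_i$. To see this, give the first vertices level $0$ and let every edge go up one level. Both digraphs have levels $0,\dots,5$, so a homomorphism would preserve levels. Now $Q_i$ has a directed path through the levels $i-1,i,i+1,i+2$. In $W_i$, every edge from level $i$ to level $i+1$ belongs to a block $\mathsf{fbf}$, and hence starts at a source or ends at a sink. So $W_i$ has no such path.

For a digraph $X$, define an instance $\Gamma(X)$ on the same values. It contains $R(x,y)$ if $x=y$ or if $x$ and $y$ have a common out-neighbor. It contains $U_i(x)$ if some homomorphism $Q_i\to X$ sends $s_i$ to~$x$.

Given a framed loop, we define a digraph $\Omega_K$. Its vertices are the triples $(v,\sigma,Z)$ such that
\begin{itemize}
\item $v$ is a vertex of $K$, and $\sigma$ is a simplex of $K$ or empty;
\item $Z$ is a set of vertices of $Q_1\uplus Q_2\uplus Q_3$ that contains the last vertex of each path, and contains $s_i$ only if $v$ lies on $\gamma_i$.
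\end{itemize}
There is an edge from $(v,\sigma,Z)$ to $(v',\sigma',Z')$ iff $v\in\sigma'$ and the following holds whenever $y^+$ is the vertex after $y$ on some $Q_i$:
\begin{itemize}
\item if the edge between them is forward and $y^+\in Z'$, then $y\in Z$;
\item if it is backward and $y^+\in Z$, then $y\in Z'$.
\end{itemize}

\smallskip\noindent\textbf{Claim.} $X\to\Omega_K$ if and only if $\Gamma(X)\to N_K$.

\smallskip
Let $x\mapsto(v_x,\sigma_x,Z_x)$ be a homomorphism to $\Omega_K$. If $x$ and $y$ have a common out-neighbor $z$, then $v_x,v_y\in\sigma_z$, so they are equal or adjacent. If $g\colon Q_i\to X$, then induction from the last vertex of $Q_i$ shows that $y\in Z_{g(y)}$ for all $y$. Hence $v_{g(s_i)}$ lies on $\gamma_i$. So $x\mapsto v_x$ is a homomorphism $\Gamma(X)\to N_K$.

Conversely, let $h\colon\Gamma(X)\to N_K$. Let $\sigma_x$ be the image under $h$ of the in-neighbors of $x$. It is a simplex or empty, because $K$ is flag. Let $Z_x$ contain $y$ if the part of its path from $y$ onwards maps to $X$ with $y\mapsto x$. Then $x\mapsto(h(x),\sigma_x,Z_x)$ satisfies all the conditions on vertices and edges. This proves the claim.

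\smallskip
Let $E=(\emptyset,\{\Omega_K\})$. Since $\Gamma(W_i)$ has no $U_i$-fact, we have $\Gamma(\qp)\to\qt\to N_K$. Thus $\qp$ does not fit $E$. A single loop does fit, because its image under $\Gamma$ has a value with all three marks. By Lemmas~\ref{lem:criterion}, \ref{lem:loops}, and~\ref{lem:topology}, it remains to show that $\Omega_K$ is local for $\qp$ iff $G_n\to N_K$ for some $n$.

Suppose that $G_n\to N_K$, and let $X\to_{6n+27}\qp$. Assume that some value of $\Gamma(X)$ is at distance less than $n$ from all three marks. Each $Q_i$ has nine edges, so $X$ has a connected subinstance with at most $3(2n+9)$ edges to which $Q_1,Q_2,Q_3$ all map. This subinstance maps to some $W_i$, contradicting $Q_i\not\to W_i$. Hence $\Gamma(X)\to G_n\to N_K$ by Lemma~\ref{lem:grid}(2), and $X\to\Omega_K$.

Conversely, let $\Omega_K$ be local with bound $m$. Build a digraph $X$ from the values of $G_m$ as follows. For each fact $R(t,t')$, add a new vertex with incoming edges from $t$ and $t'$. For each fact $U_i(t)$, attach a new copy of $Q_i$ with first vertex $t$. Clearly $G_m\to\Gamma(X)$.

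We check that $X\to_m\qp$. Consider a connected subinstance with at most $m$ edges. If it contains no value of $G_m$, it lies in a copy of some $Q_j$ and maps to $\qp$. Otherwise it contains a value $t$, with $t_i=m$ for some $i$. It then cannot reach any copy of $Q_i$. So it maps to $W_i$: send the values of $G_m$ to the identified first vertex, the new common out-neighbors to an out-neighbor of that vertex, and the copies of $Q_j$ to $Q_j$. By locality $X\to\Omega_K$, and the claim yields $G_m\to N_K$.
\end{proof}

\subsection{Promise Constraint Satisfaction}

Let $A\to B$ be finite structures. A sentence or a circuit family \emph{solves} $\mathrm{PCSP}(A,B)$ if it accepts every finite $X$ with $X\to A$ and rejects every finite $X$ with $X\not\to B$.

\begin{thm}\label{thm:pcsp}
Let $A$ be the three-element canonical instance of $\qt$. Given a finite $B$ with $A\to B$, it is undecidable whether $\mathrm{PCSP}(A,B)$ is solved by a first-order sentence. It is also undecidable whether it is solved by an $\mathrm{AC}^0$ circuit family.
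\end{thm}

\begin{proof}
Let $B=N_K$ for a framed loop. If $\gamma$ is contractible, then $B$ is local with some bound $m$. The first-order sentence expressing $X\to_m A$ then solves the problem, and it translates to $\mathrm{AC}^0$ circuits. By Lemma~\ref{lem:loops}, it suffices to show that no such circuits exist if $\gamma$ is not contractible.

We reduce from connectivity of two given vertices $a\neq b$ in an undirected graph $H$. That problem is not in $\mathrm{AC}^0$, because parity reduces to it and parity is not in $\mathrm{AC}^0$~\cite{FSS}. The values of $X_H$ are the triples of vertices in which some coordinate is $b$. Let $R$ relate two triples if they are equal or adjacent in every coordinate. Let $U_i$ hold of the triples whose $i$-th coordinate is $a$. Each fact of $X_H$ depends on at most three edges of $H$, so $X_H$ is computable in constant depth.

If $H$ has a path $a=p_0,\dots,p_n=b$, then $t\mapsto(p_{t_1},p_{t_2},p_{t_3})$ is a homomorphism $G_n\to X_H$. By Lemma~\ref{lem:topology}, $X_H\not\to B$. Suppose that there is no such path. Within a component of $X_H$, the $i$-th coordinate stays in one component of $H$. So a component that contains a triple with $i$-th coordinate $b$ has no $U_i$-fact. Every component thus misses a mark, and $X_H\to A$.
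\end{proof}

\section{Queries of Multiplicity Two}\label{sec:two}

With three atoms per relation symbol, locality can depend on two-dimensional grids. With two, the test instances $C_n$ are essentially one-dimensional, and automata apply. We prove the following, which includes Theorem~\ref{thm:main}(2).

\begin{thm}\label{thm:two}
For Boolean input queries of multiplicity at most two, \textsc{Repair-Existence} is ExpSpace-complete. It is in PSpace if the arity and the number of positive examples are bounded by constants, and PSpace-hard for a fixed query with one positive and one negative example over a fixed schema. The same holds for specializations.
\end{thm}

\subsection{Upper Bounds}

\begin{proof}[Proof of the upper bounds]
We can compute $\Pi$, and test whether $\Pi$ and $q$ fit the examples, within the stated space. By Lemmas~\ref{lem:criterion} and~\ref{lem:test}, it remains to decide, for each $N\in E^-$, whether $C_n\times\Pi\to N$ for some $n$.

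Suppose that $\tau$ occurs in position $i$ of an $R$-fact of $C_n$. By~\eqref{eq:Cn}, $\tau$ is non-zero only on variables that occur in position $i$ of an $R$-atom of $q$. There are at most two such variables. Hence $\tau$ has a \emph{name} $(a,b,s)\in V^2\times\{0,\dots,n\}$. This name denotes the function with value $n$ at $a$, value $s$ at $b$ if $b\neq a$, and value $0$ elsewhere. Let $C_n'$ be the instance on names in which a fact holds iff it holds in $C_n$ of the functions denoted. Then $C_n'$ and $C_n$ are homomorphically equivalent.

Let $\ast$ be a dummy value, and let $\Delta$ be the set of functions from $V^2\times\adom(\Pi)$ to $\adom(N)\cup\{\ast\}$. A word $w_0\cdots w_n$ over $\Delta$ encodes the map
\[((a,b,s),p)\mapsto w_s(a,b,p).\]
This map fails to be a homomorphism $C_n'\times\Pi\to N$ exactly if there are
\begin{itemize}
\item a fact $R(p_1,\dots,p_r)\in\Pi$, pairs $(a_i,b_i)\in V^2$, and values $c_i\in\adom(N)\cup\{\ast\}$ with $R(c_1,\dots,c_r)\notin N$, and
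\item positions $s_1,\dots,s_r$ with $w_{s_i}(a_i,b_i,p_i)=c_i$ for all $i$
\end{itemize}
such that $R((a_1,b_1,s_1),\dots,(a_r,b_r,s_r))\in C_n'$.

Once the data in the first item are fixed, the last condition is a Boolean combination of comparisons $u\geq v-1$ and $u\geq1$ with $u,v\in\{0,s_1,\dots,s_r,n\}$. It therefore depends only on the pairwise differences of these $r+2$ numbers, truncated to the interval $[-2,2]$.

A nondeterministic finite automaton can thus recognize the words that do \emph{not} encode homomorphisms. It guesses the data in the first item, and then guesses the positions $s_i$ while reading. It records the truncated differences, and for each of $0,s_1,\dots,s_r$ it remembers whether the position is still ahead or lies $0$, $1$, or at least $2$ steps back. At the end of the word it evaluates the condition. If $\rho$ is the largest arity, it has at most
\[|\Pi|\cdot|V|^{2\rho}\cdot(|\adom(N)|+1)^\rho\cdot2^{O(\rho^2)}\]
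states.

We must decide whether the automaton rejects some word of length at least two. To do so, we guess the word letter by letter and keep the set of reachable states. A letter and a set of states take exponential space in general. They take polynomial space if $\rho$ and the number of positive examples are bounded. Savitch's theorem gives both upper bounds.
\end{proof}

\subsection{Lower Bounds}

The idea is that a large bound $m$ leaves room to transform one solution of a constraint system gradually into another. The positive examples generate the constraint system, and the transformation simulates a computation.

\begin{proof}[Proof of the lower bounds]
\emph{The computation.}
Take a deterministic Turing machine and an input $w$ on which it halts using at most $s$ cells, where $s\geq\max(1,|w|)$. In the usual way, we construct in polynomial time an alphabet $\Theta$, distinct letters $\mathsf{start},\mathsf{blank},\mathsf{acc}\in\Theta$, and a rule $\varphi\colon\Theta^3\to\Theta$ that simulates it on a circular tape. The simulated machine first writes $w$. On acceptance it produces the letter $\mathsf{acc}$, which then spreads to all cells.

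For $L\geq s+2$ and $c\in\Theta^{\mathbb Z_L}$, put $\Phi(c)_j=\varphi(c_{j-1},c_j,c_{j+1})$. Let $c^{\mathrm{in}}$ have $\mathsf{start}$ in cell $0$ and $\mathsf{blank}$ elsewhere, and let $c^{\mathrm{acc}}$ have $\mathsf{acc}$ everywhere. Then $\Phi(c^{\mathrm{acc}})=c^{\mathrm{acc}}$, and the machine accepts iff $\Phi^t(c^{\mathrm{in}})=c^{\mathrm{acc}}$ for some $t$.

We choose pairwise coprime $p_1,\dots,p_k\geq2$ with product $L\geq s+2$. For an exponential-space machine, we take the first $k$ primes, with $k$ polynomial in $|w|$. For a polynomial-space machine, we take $k=1$ and $p_1=s+2$.

\smallskip\emph{The constraint system.}
For $p\geq2$, let $Y_p$ have the values $z,z'$ and $u_j,u_j',v_j,v_j'$ for $j\in\mathbb Z_p$, and the facts
\[T(z,z',\ u_{j-1},u_j,u_{j+1},u_j',\ v_{j-1},v_j,v_{j+1},v_j')\qquad(j\in\mathbb Z_p).\]
Let $M$ be the instance whose $T$-facts are the tuples in $\{0,1\}^2\times\Theta^8$ that satisfy the following conditions, with entries named as above.
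\[
\begin{array}{c|l}
zz'&\text{condition}\\\hline
00&u_j=u_j'\\
01&u_j=u_j',\quad v_j=v_j',\quad v_j=\varphi(u_{j-1},u_j,u_{j+1})\\
11&v_j=v_j'\\
10&u_j=u_j',\quad v_j=v_j',\quad u_j=\varphi(v_{j-1},v_j,v_{j+1})
\end{array}
\]
We also use unary \emph{start marks} $Z,O,B_1,\dots,B_k$ and \emph{end marks} $Z',F$. We add to $M$ the facts $Z(0)$, $Z'(0)$, $O(\mathsf{start})$, $F(\mathsf{acc})$, and $B_i(\mathsf{blank})$ for all~$i$. Let $\widehat Y$ be $Y_L$ together with $Z(z)$, $Z'(z)$, $O(u_0)$, all facts $F(u_j)$, and the facts $B_i(u_j)$ for which $p_i$ does not divide $j$.

A \emph{solution} is a homomorphism $Y_L\to M$. A \emph{run} is a sequence $g_0,\dots,g_n$ of solutions in which consecutive solutions differ on at most one value, $g_0$ preserves the start marks of $\widehat Y$, and $g_n$ preserves its end marks.

\smallskip\noindent\textbf{Claim 1.} A run exists if and only if the machine accepts.

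\smallskip
The \emph{phase} of a solution is the pair of bits that it assigns to $zz'$. Its \emph{configuration} is the word that it assigns to the $v_j$ if the phase is $11$, and the word that it assigns to the $u_j$ otherwise. In a run, $g_0$ has configuration $c^{\mathrm{in}}$, because every non-zero $j\in\mathbb Z_L$ fails to be divisible by some $p_i$. Likewise $g_n$ has configuration $c^{\mathrm{acc}}$.

A step that keeps the phase also keeps the configuration, since each of its letters must equal a primed copy. A step that changes the phase can change the configuration only by passing between $11$ and one of $01$ and $10$. In that case, one of the two configurations is the image of the other under $\Phi$. As $c^{\mathrm{acc}}$ is a fixed point, $c$ eventually reaches it iff $\Phi(c)$ does. So if a run exists, the machine accepts.

Conversely, consider a solution with phase $00$ and configuration $c$. We can set the $v_j$ and $v_j'$ to $\Phi(c)$ one at a time, and pass through phase $01$ to phase $11$. We can then set the $u_j$ and $u_j'$ to $\Phi^2(c)$, and pass through $10$ to $00$. If the machine accepts, repeating this from $c^{\mathrm{in}}$ gives a run. This proves Claim~1.

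\smallskip\emph{The annotated query.}
Let
\[q()\cd T(x,\dots,x),\,Z(x),\,O(x),\,B_1(x),\dots,B_k(x),\ T(y,\dots,y),\,Z'(y),\,F(y).\]
It has multiplicity two. An instance maps to $q$ iff none of its components contains both a start mark and an end mark.

For $i\leq k$, let $\widehat Y_i$ be $Y_{p_i}$ together with $Z(z)$, $Z'(z)$, $O(u_0)$, all facts $F(u_j)$, and all facts $B_l(u_j)$ except $B_i(u_0)$. The positive examples are the instances $\widehat Y_i\uplus q$, and the only negative example is $N=M\uplus q$. All of these have polynomial size.

By the Chinese remainder theorem, $\widehat Y_1\times\dots\times\widehat Y_k$ is isomorphic to $\widehat Y$. Products distribute over disjoint unions, so $\Pi\cong\widehat Y\uplus\Pi'$ with $\Pi'\to q$. The instance $\widehat Y$ is connected and contains $O(u_0)$ and $F(u_0)$. It therefore maps neither to $M$ nor to $q$, and so it fits $E$. The query $q$ fits $E^+$ but not $E$. By Lemma~\ref{lem:criterion} and Claim~1, the next claim completes the proof, for repairs and for specializations.

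\smallskip\noindent\textbf{Claim 2.} $N$ is local for $(q,\Pi)$ if and only if a run exists.

\smallskip
Let $g_0,\dots,g_n$ be a run, and suppose that $X\to\Pi$ and $X\to_{n+2}q$. To show $X\to N$, we may assume that $X$ is connected. If $X\to\Pi'$, then $X\to q\to N$. Otherwise there is a homomorphism $\pi\colon X\to\widehat Y$.

Let $d(e)$ be the distance in $X$ from a value $e$ to the nearest start mark, truncated at $n$ as in Lemma~\ref{lem:grid}. Since $X\to_{n+2}q$, every value with an end mark has $d(e)=n$. Define
\[h(e)=g_{d(e)}(\pi(e)).\]
This map preserves all marks. On a $T$-fact of $X$, the function $d$ is constant or takes two consecutive values $l,l+1$. The image of the fact under $\pi$ has ten distinct entries, because $L\geq3$, and $g_l$ and $g_{l+1}$ differ on at most one of them. So on this fact, $h$ agrees with $g\circ\pi$ for a single solution $g$ of the run. Hence $h$ is a homomorphism $X\to M$.

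Conversely, let $N$ be local with bound $m$. Define $X$ on $\adom(Y_L)\times\{0,\dots,m\}$ as follows. It contains $T((e_1,l_1),\dots,(e_{10},l_{10}))$ whenever $T(e_1,\dots,e_{10})\in Y_L$ and the $l_i$ differ pairwise by at most one. The start marks of $\widehat Y$ are copied to layer $0$, and its end marks to layer~$m$.

Projection gives $X\to\widehat Y\to\Pi$. Connecting layer $0$ to layer $m$ requires $m$ facts of $T$, so $X\to_m q$. By locality there is a homomorphism $h\colon X\to N$. Since $X$ is connected and has marks of both kinds, $h$ maps into $M$. Put $h_l(e)=h(e,l)$. Then $h_0$ preserves the start marks and $h_m$ the end marks. By the definition of $X$, every function that agrees at each value with $h_l$ or with $h_{l+1}$ is a solution. We can therefore pass from $h_l$ to $h_{l+1}$ one value at a time, which gives a run. This proves Claim~2.

\smallskip
For $k=1$, the query and the schema are fixed and there is one positive example. This gives the stated PSpace lower bound.
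\end{proof}

\section{Discussion}\label{sec:discussion}

The two ultrametrics of~\cite{CKL} have dual definitions, but they differ sharply on the existence of repairs. An example that $q$ fails to fit is itself an instance that distinguishes $q$ from every fitting query. A negative example need not yield any bound on the size of a distinguishing \emph{query}, and we have seen that it is undecidable whether it does. Only boundedness matters here, so the results on existence remain true if distinguishing queries are measured by their number of variables. By Proposition~\ref{prop:verification}, a repair can be found by enumeration whenever one exists. By Corollary~\ref{cor:size}, no algorithm for this task has a computable time bound.

Three questions remain open. First, we proved our upper bounds for Boolean queries only, and it would be useful to extend them to queries with answer variables. Second, the ExpSpace lower bound uses a number of unary relations that grows with the input. We do not know whether it holds for a fixed query of multiplicity two. Third, our undecidability proofs fix the query and vary the negative example. We do not know whether there is a fixed collection of examples for which the set of repairable queries is undecidable.

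\begin{thebibliography}{99}

\bibitem{BB} A.~Beikmohammadi and A.~Bulatov. Discrete homotopy and promise constraint satisfaction problem. arXiv:2512.05120, 2025.

\bibitem{BL} P.~Bourhis and C.~Lutz. Containment in monadic disjunctive Datalog, MMSNP, and expressive description logics. In \emph{KR}, 2016.

\bibitem{BBDL} R.~Brice\~no, A.~Bulatov, V.~Dalmau, and B.~Larose. Dismantlability, connectedness, and mixing in relational structures. \emph{J. Combin. Theory Ser. B}, 147, 2021.

\bibitem{BDJN} J.~Bul\'in, D.~Deli\'c, M.~Jackson, and T.~Niven. A finer reduction of constraint problems to digraphs. \emph{Log. Methods Comput. Sci.}, 11(4), 2015.

\bibitem{CD} B.~ten Cate and V.~Dalmau. The product homomorphism problem and applications. In \emph{ICDT}, 2015.

\bibitem{CDFL} B.~ten Cate, V.~Dalmau, M.~Funk, and C.~Lutz. Extremal fitting problems for conjunctive queries. In \emph{PODS}, 2023.

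\bibitem{CKL} B.~ten Cate, Ph.~Kolaitis, and C.~Lutz. Query repairs. In \emph{ICDT}, 2025. Full version: arXiv:2501.11162.

\bibitem{FV} T.~Feder and M.~Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. \emph{SIAM J. Comput.}, 28(1), 1998.

\bibitem{FT} J.~Foniok and C.~Tardif. Digraph functors which admit both left and right adjoints. \emph{Discrete Math.}, 338(4), 2015.

\bibitem{FSS} M.~Furst, J.~B. Saxe, and M.~Sipser. Parity, circuits, and the polynomial-time hierarchy. \emph{Math. Systems Theory}, 17, 1984.

\bibitem{GK} E.~Gafni and E.~Koutsoupias. Three-processor tasks are undecidable. \emph{SIAM J. Comput.}, 28(3), 1999.

\bibitem{GKMP} P.~Gopalan, Ph.~Kolaitis, E.~Maneva, and C.~Papadimitriou. The connectivity of Boolean satisfiability: computational and structural dichotomies. \emph{SIAM J. Comput.}, 38(6), 2009.

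\bibitem{HR} M.~Herlihy and S.~Rajsbaum. The decidability of distributed decision tasks. In \emph{STOC}, 1997.

\bibitem{KOWZ} A.~Krokhin, J.~Opr\v{s}al, M.~Wrochna, and S.~\v{Z}ivn\'y. Topology and adjunction in promise constraint satisfaction. \emph{SIAM J. Comput.}, 52(1), 2023.

\bibitem{Kun} G.~Kun. Constraints, MMSNP and expander relational structures. \emph{Combinatorica}, 33(3), 2013.

\bibitem{LLT} B.~Larose, C.~Loten, and C.~Tardif. A characterisation of first-order constraint satisfaction problems. \emph{Log. Methods Comput. Sci.}, 3(4), 2007.

\bibitem{Lar} A.~Larrauri. Ineffectiveness for search and undecidability of PCSP meta-problems. arXiv:2504.04639, 2025.

\bibitem{NO} J.~Ne\v{s}et\v{r}il and P.~Ossona de Mendez. \emph{Sparsity: Graphs, Structures, and Algorithms}. Springer, 2012.

\bibitem{Rot} J.~J. Rotman. \emph{An Introduction to the Theory of Groups}. Springer, 4th edition, 1995.

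\bibitem{Wil} R.~Willard. Testing expressibility is hard. In \emph{CP}, 2010.

\bibitem{Wro} M.~Wrochna. Reconfiguration in bounded bandwidth and tree-depth. \emph{J. Comput. System Sci.}, 93, 2018.

\end{thebibliography}

\end{document}
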